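# Optimal Regret for Latent Bandits with Few Concurrent Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In latent bandits with cluster structure, $N$ randomly arriving users share $M$ arms and fall into $C$ unknown clusters with identical mean rewards. The optimal policy uses at most $C$ arms, yet the known rate-optimal algorithms run a private experiment on every user. We ask what can be achieved when only $G$ arms, chosen before the user is seen, are live in each round. Once $G$ exceeds $C$ by a logarithmic factor, we show that the minimax regret over $T$ rounds is

$$\widetilde\Theta\big(\min\{T,\sqrt{K_GT}\}\big),\qquad K_G=C(M+N)+M\min\Big\{C\sqrt{N/G},\ N/G\Big\}.$$

No incoherence, separation or balance assumption is needed. For $M=N$ and two clusters, optimal regret therefore requires about $N$ concurrent experiments. Every proper learner, including Thompson sampling with the correct prior, loses a factor of about $N^{1/4}$, and this exponent is exact for Thompson sampling run in phases. Under the relaxed cluster structure of Pal et al. (2023), few live arms can cost almost the entire benefit of collaboration.

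## 1 INTRODUCTION

A recommendation platform learns faster if it can pool feedback from users with similar tastes. Multi-armed bandits with latent clusters (MAB-LC), introduced by Maillard and Mannor (2014), model this situation when the groups of similar users are unknown. Treating users separately gives regret of order $\sqrt{MNT}$. The LATTICE algorithm of Pal et al. (2023) obtains $\widetilde O(\sqrt{(M+N)T})$ for $C=\widetilde O(1)$ under incoherence-type assumptions. Lee et al. (2023) removed those assumptions, and Lu and Zhang (2026) reached the minimax rate $\widetilde O(\sqrt{C(M+N)T})$.

All three algorithms tie each user to a few random arms, which that user pulls repeatedly. LATTICE does so through a sampling mask held by a stateful matrix completion oracle. The simplified LATTICE used in the experiments of Pal et al. drops the mask. It keeps a few groups of users and draws a fresh arm from the group's active set at every visit. Is the mask only a device for the analysis? More generally, *how many experiments must a platform run at once in order to learn at the optimal rate?*

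Two scenarios on one instance show what is at stake. All mean rewards equal $1/2$, except that one unknown arm is better by $\Delta$ for half of the users and worse by $\Delta$ for the rest. If each user stays with one arm for $1/\Delta^2$ visits, then for $M\ge N$ this arm is found in about $M/\Delta^2$ rounds. If arms are instead drawn afresh, its only trace is a correlation of order $\Delta^2$ between two pulls by the same user. After $t$ rounds there are about $t^2/(M^2N)$ such pairs per arm, so detection takes $M\sqrt N/\Delta^2$ rounds.

In this work, we show that no adaptive strategy with few live arms avoids this loss. We also determine the trade-off in $M,N,C,G$ and $T$ up to logarithmic factors (Corollary 1). Our main algorithm, FARE (Fit, Audit, REtire), rests on two ideas. (a) **Auditing:** each of about $G$ user segments explores by a Zipf law over its own random ranking of the arms. This detects a badly estimated column whether its error is spread over many users or concentrated on a few. (b) **Retiring:** columns that pass are set aside and the rest are refitted. This turns an average-error guarantee into a guarantee for every column, without incoherence.

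We also study the relaxed cluster structure of Pal et al., in which users of one cluster have close but unequal rewards. There the second term of $K_G$ becomes $M(N/G)^{1-o(1)}$. For $M=N$, large $T$, and polylogarithmic $C$ and $G$, the regret is thus $N^{3/4}\sqrt T$ with exact clusters and $N^{1-o(1)}\sqrt T$ with relaxed clusters. With $G=N$ it is $N^{1/2}\sqrt T$ in both models.

### 1.1 Other Related Work

**Commitment in Exploration.** Dimakopoulou and Van Roy (2018) argue that concurrent reinforcement learners should commit to individual random seeds. Russo and Van Roy (2018) give problems where Thompson sampling fails by ignoring informative actions. Our lower bound applies to every rule for choosing the live arms. Irreversible shortlists are studied in arXiv:2612.24009, whereas ours may change in every round.

**Confidence Sets for Matrix Completion.** Fourth-root barriers are classical for honest confidence balls (Li, 1989). Carpentier et al. (2018) estimate the error of a completed matrix from entries sampled twice, and Locatelli et al. (2019) use such estimates to divide a budget among several matrices. Our audit combines this idea with the random rescaling of precision sampling (Andoni et al., 2011).

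**Other Techniques.** FARE uses inverse-gap weights (Abe and Long, 1999; Simchi-Levi and Xu, 2022). Our second algorithm borrows the multi-scale probes of Lee et al. (2023), the early stopping of Lu and Zhang (2026), and threshold greedy selection (Badanidiyuru et al., 2014). Azizi et al. (2022) earlier treated the choice of a few good arms as submodular maximization. Our lower bounds adapt moment matching (Lepski et al., 1999) to adaptive sampling.

## 2 PROBLEM FORMULATION

**Notations:** We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, and $\mathbb E_u$ for the uniform average over users. Throughout, $2\le C\le\min\{M,N\}$, $T\ge10C(M+N)$ and $\Lambda=\lceil10\log(MNT)\rceil$. A tilde hides powers of $\Lambda$.

In round $t$, a uniformly random user $u(t)\in[N]$ arrives, and the learner pulls an arm $\rho(t)\in[M]$. It observes an independent reward in $[0,1]$, whose law depends on the user and the arm and has mean $P_{u(t)\rho(t)}$. Let $P^\star_u=\max_aP_{ua}$ and $\Psi_{ua}=P^\star_u-P_{ua}$. The regret is

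$$\mathsf{Reg}(T)=\mathbb E\sum_{t\le T}\Psi_{u(t)\rho(t)}.$$

We consider the two models of Pal et al. (2023).

**Cluster Structure (CS).** The matrix $P$ has at most $C$ distinct rows.

**Relaxed Cluster Structure (RCS).** For some $\nu\ge0$, the users split into at most $C$ clusters as follows. Two users of one cluster have the same best arm, and their rows differ by at most $\nu$ in every entry. The rows of two users from different clusters differ by more than $20\nu$ at the best arm of one of them.

Let $\Pi_C$ be the set of maps $[N]\to[M]$ with at most $C$ values. In both models the optimal policy $\pi^\star$, with ties broken by index, lies in $\Pi_C$. We write $S^\star$ for its range.

**Definition 1 (Width).** Let $x_t(u,a)$ be the probability that $\rho(t)=a$, given the observed history and $u(t)=u$. An algorithm has *width* $G$ if, in every round and for every history,

$$\sum_{a}\max_u x_t(u,a)\le G .$$

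An algorithm that picks a shortlist of $G$ arms before seeing the user, and plays from it, has width $G$. Indeed, $x_t(u,a)$ is then at most the probability that $a$ is shortlisted. Our algorithms use shortlists, while our lower bounds require only Definition 1.

**Remark 1.** An algorithm that keeps $G$ groups of users, with one distribution over arms per group, has width $G$. Thus simplified LATTICE with $L$ clustering phases has width $C^L$, unless it hands over to per-user UCB. A *proper* learner draws a policy from $\Pi_C$ before seeing the user, and so has width $C$. Examples are Thompson sampling with any prior on CS, playing an optimistic CS model chosen before the user arrives, and EXP4 over $\Pi_C$ (Auer et al., 2002).

## 3 PRELIMINARIES

A *design* is a nonnegative $N\times M$ matrix $x$ with row sums at most $1$. A round run under $x$ records the pair $(u,a)$ and its reward with probability $x_{ua}/N$. With the remaining probability it records nothing.

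Our offline oracle is least squares over the class $\mathcal F$ of matrices with at most $C$ distinct rows and entries in $\{0,1/T,\dots,1\}$. Put $D=N\log C+CM\log(T+1)+1$. The next two lemmas are standard in kind and are proved in Appendix A.

**Lemma 1.** Under CS, the least squares fit $F$ to $m\le T$ independent rounds of a design $x$ satisfies
$$\mathbb E\Big[\mathbb E_u\sum_ax_{ua}(F_{ua}-P_{ua})^2\Big]\le16D/m.$$

**Lemma 2.** Fix a design $x$, a matrix $F\in[0,1]^{N\times M}$, an arm $a$ and a nonempty $\mathcal S\subseteq[N]$. Let $V=\frac1N\sum_{u\in\mathcal S}x_{ua}(F_{ua}-P_{ua})^2$. From $16\Lambda n$ independent rounds of $x$ one can compute $\widehat V$ such that, with probability at least $1-e^{-\Lambda}$,
$$|\widehat V-V|\le V/2+6\sqrt{|\mathcal S|}/n.$$

We also use the known lower bound for unrestricted algorithms.

**Fact 1** (Pal et al., 2023, Corollary 1 and its proof). Under some prior on Bernoulli instances, every algorithm has expected regret $\Omega(\sqrt{C(M+N)T})$.

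It is stated there for equal cluster sizes, and rounding the sizes changes only the constant. Each row of those instances is constant except for one larger entry, so they satisfy both CS and RCS.

## 4 FARE ALGORITHM FOR CS

### 4.1 Algorithm and Proof Overview

Let $g=\min\{G-C,M,N\}$ and $H=\sum_{j\le M}1/j$. Fix any partition of the users into segments $\mathcal S_1,\dots,\mathcal S_g$ of size at most $2N/g$.

Each phase has a default policy $\pi$ and weights $y_{ua}\in(0,1]$. To *offer* arm $a$ to user $u$ means to pull $a$ and record the reward with probability $y_{ua}$, and otherwise to pull $\pi(u)$ and record nothing. The errors of a fit $F$ on column $a$ are

$$V_i(a)=\frac1N\sum_{u\in\mathcal S_i}y_{ua}(F_{ua}-P_{ua})^2,\qquad V(a)=\sum_{i\le g}V_i(a).$$

**Algorithm 1 (FARE).** Start with $\widehat P=0$. For phases $\ell=0,1,\dots$ do the following.

1. Set $\epsilon=2^{-\ell}$, $\eta=\epsilon^2/(168C\Lambda)$, $m=\lceil128D/\eta\rceil$ and $n=\lceil34HM\sqrt{N/g}/\eta\rceil$.
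2. Let $\pi\in\Pi_C$ maximize $\mathbb E_u\widehat P_{u\pi(u)}$. Set $\widehat\Psi_{ua}=(\widehat P_{u\pi(u)}-\widehat P_{ua})_+$ and $y_{ua}=\epsilon/(\epsilon+\widehat\Psi_{ua})$.
3. Set $\mathcal A=[M]$ and repeat the following steps $\Lambda$ times. If $\mathcal A$ becomes empty, play $\pi$ in the remaining scheduled rounds.
   - *Fit.* For $m$ rounds, offer a uniformly random arm of $\mathcal A$. Let $F$ be the least squares fit.
   - *Audit.* Draw independent uniform permutations $\sigma_1,\dots,\sigma_g$ of $[M]$. In each of $16\Lambda n$ rounds, segment $i$ draws arm $a$ with probability $1/(H\sigma_i(a))$, and the arriving user is offered its segment's arm. Let $\widehat V_i(a)$ be $H\sigma_i(a)$ times the estimate of Lemma 2 for $(F,a,\mathcal S_i)$.
   - *Retire.* Remove from $\mathcal A$ each arm $a$ with $\widehat V_i(a)\le\eta\,\sigma_i(a)/M$ for all $i$. Store column $a$ of $F$ as column $a$ of the next phase's $\widehat P$.

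The shortlist is the range of $\pi$ together with at most $g$ offered arms, so FARE has width $G$.

The fit has small error on an average active column. However, it may be wrong on the few columns that are optimal for someone. The audit accepts a column with probability at least $1-2V(a)/\eta$ and at most $\exp(1-V(a)/(3\eta))$, up to negligible terms. Hence $\mathcal A$ shrinks geometrically, and every stored column is accurate.

Accuracy in every column lets us evaluate all policies in $\Pi_C$. It also ensures that offering any arm costs only $O(\epsilon)$ regret on average over users.

### 4.2 Theoretical Guarantees

**Theorem 1.** Under CS, for every integer $G>C$, FARE has width $G$, makes $O(\Lambda^2)$ oracle calls, and satisfies

$$\mathsf{Reg}(T)=\widetilde O\bigg(\sqrt{CT\Big(N+CM+M\sqrt{N/(G-C)}\Big)}\bigg).$$

Posterior sampling gives a Bayesian counterpart at width exactly $C$. *Phased Thompson sampling* runs $\Lambda$ phases of each length $2,4,8,\dots$. In every round it draws a fresh matrix from the posterior given the completed phases, and plays that matrix's optimal policy.

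**Theorem 2.** For every prior on Bernoulli CS instances, phased Thompson sampling has Bayes regret $\widetilde O\big(\sqrt{CT(N+CM+M\sqrt N)}\big)$.

#### 4.2.1 Lower Bounds

Recall that $K_G=C(M+N)+M\min\{C\sqrt{N/G},\,N/G\}$.

**Theorem 3.** For every $G\ge1$ there is a prior on Bernoulli CS instances under which every algorithm of width $G$ has expected regret $\Omega\big(\Lambda^{-1}\min\{T,\sqrt{K_GT}\}\big)$.

**Corollary 1.** Suppose that $G\ge12C\Lambda$ or that $2C\le G\le N/C^2$. Under CS, the minimax regret among algorithms of width $G$ is $\widetilde\Theta(\min\{T,\sqrt{K_GT}\})$.

*Proof.* Theorem 3 is the lower bound. If $G\le N/C^2$, then $C^2M\le CM\sqrt{N/G}\le MN/G$, and Theorem 1 matches it. Otherwise $K_G=C(M+N)+MN/G$, and Theorem 4 below matches it. ∎

To interpret this, take $C=\widetilde O(1)$ and $T\ge MN$. The unrestricted rate requires width $\widetilde\Omega(\min\{N,M^2/N\})$. Every proper learner has worst-case regret $\widetilde\Omega\big(\sqrt{(N+M\sqrt N)T}\big)$. By Theorem 2, this is also the order of the Bayes regret of phased Thompson sampling under its worst prior.

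**Remark 2.** The hard instances are coherent, so they lie outside the assumptions of Pal et al. They show that an algorithm with few groups cannot drop both the mask and those assumptions while keeping the unrestricted rate.

## 5 SWEEP ALGORITHM FOR RCS

Under RCS the class of reward matrices is too large for Lemma 1, so our second algorithm tests arms on individual users. It keeps a set $S$ of arms. Each user has a default arm $\pi(u)\in S$ and a lower confidence bound $b_u$ on the reward of that arm.

In a *probe* $(u,a,\delta)$, user $u$ pulls $a$ on successive visits. After $n$ pulls, form the interval of radius $\sqrt{\Lambda/n}$ around their mean. The probe stops when the upper end is at most $b_u$ or the length is at most $\delta$, and returns the lower end. A user with no pending probe pulls $\pi(u)$.

**Algorithm 2 (SWEEP).** Let $K=C(M+N)+MN/G$ and $g=\min\{\lfloor G/2\rfloor,M\}$. Split the arms into $\lceil M/g\rceil$ blocks of at most $g$ arms. Start with $S=\{1\}$, $\pi\equiv1$ and $b\equiv0$.

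Run a phase for each $\epsilon=\frac12,\frac14,\dots$ with $\epsilon\ge\sqrt{K/T}$, and afterwards play $\pi$. A phase uses the scales $\delta\in\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$ and processes the blocks in turn.

1. *Screen.* For each arm $a$ in the block and each $\delta$, put every user in $\Omega_{a\delta}$ independently with probability $q_\delta=\min\{1,8\Lambda C\delta/(\epsilon N)\}$. Complete all probes $(u,a,\delta)$ with $u\in\Omega_{a\delta}$, obtaining values $l_{ua\delta}$.
2. *Promote.* Go through the arms of the block in order. With the current $b$, give arm $a$ the score
$$\sum_\delta\frac{\delta}{Nq_\delta}\,\big|\{u\in\Omega_{a\delta}:l_{ua\delta}\ge b_u+2\delta\}\big|.$$
If the score is at least $\epsilon/C$ and $|S|<6C\Lambda$, add $a$ to $S$ and complete a fresh probe $(u,a,\epsilon)$ for every user. Whenever the returned value exceeds $b_u$, make it the new $b_u$ and set $\pi(u)=a$.

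**Theoretical guarantees:** The shortlist is $S$ together with the current block.

**Theorem 4.** Let $G\ge12C\Lambda$. Under either CS or RCS, SWEEP has width $G$, runs in polynomial time, and satisfies
$$\mathsf{Reg}(T)=\widetilde O\Big(\sqrt{T\big(C(M+N)+MN/G\big)}\Big).$$

Under RCS, the exponent of $N/G$ cannot be lowered.

**Theorem 5.** For each integer $k\ge2$ there is $c_k>0$ such that, under RCS, every algorithm of width $G$ has worst-case regret at least
$$\frac{c_k}\Lambda\min\Big\{T,\sqrt{T\big(C(M+N)+M(N/G)^{1-1/k}\big)}\Big\}.$$

This holds even if the learner is told $\nu$. The instances behind the second term have two clusters, whose expected proportions depend only on $k$. They satisfy the definition of RCS, but not the additional rank assumption in the analysis of Pal et al.

## 6 CONCLUSION

We determined how the regret of MAB-LC depends on the number of concurrent experiments, up to logarithmic factors for exact clusters and up to an arbitrarily small power for relaxed clusters. In particular, tying users to their own arms, as the mask in LATTICE does, is necessary for the optimal worst-case rate when $M\ge N$ and $C$ is small.

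Two limitations remain. We do not give a polynomial-time implementation of the least squares oracle in FARE. For Thompson sampling that updates its posterior in every round, we prove only the lower bound.

## Appendix

**Organization:** Appendix A proves the preliminary lemmas. Appendices B and C analyze FARE and phased Thompson sampling. Appendix D proves both lower bounds, and Appendix E analyzes SWEEP.

## A Missing Details in Section 3

**Proof of Lemma 1.** For $F'\in\mathcal F$, let $d(F')=\mathbb E_u\sum_ax_{ua}(F'_{ua}-P_{ua})^2$. If round $t$ records $(u,a)$ with reward $R$, put $X_t(F')=(F'_{ua}-R)^2-(P_{ua}-R)^2$. Otherwise put $X_t(F')=0$.

Then $|X_t|\le1$, $\mathbb EX_t=d(F')$ and $\mathbb EX_t^2\le4d(F')$. Since $e^z\le1+z+z^2$ on $[-1,1]$, we get $\mathbb Ee^{-X_t/8}\le e^{-d(F')/16}$. Summing over $\mathcal F$ gives, for the fit $F$,

$$\mathbb E\exp\Big(\frac{m\,d(F)}{16}-\frac18\sum_tX_t(F)\Big)\le|\mathcal F|.$$

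The fit does at least as well as the rounding of $P$ to the grid, so $\mathbb E\sum_tX_t(F)\le m/T^2\le1$. Jensen's inequality now yields $m\,\mathbb Ed(F)/16\le\log|\mathcal F|+1\le D$. ∎

**Proof of Lemma 2.** If round $t$ records $(u,a)$ with $u\in\mathcal S$ and reward $R$, let $\mathbf z_t=(R-F_{ua})\sqrt{N/x_{ua}}\,\mathbf e_u$, where $\mathbf e_u$ is a standard basis vector of $\mathbb R^{\mathcal S}$. Otherwise let $\mathbf z_t=0$. The mean $\mathbf m$ of $\mathbf z_t$ satisfies $\|\mathbf m\|^2=V$, and $\mathbb E\mathbf z_t\mathbf z_t^\top\preceq I$.

Average $\mathbf z_t$ over two disjoint blocks of $n$ rounds. Each average has covariance $\Sigma\preceq I/n$. Their inner product $Z$ has mean $V$ and variance

$$2\mathbf m^\top\Sigma\mathbf m+\operatorname{tr}\Sigma^2\le2V/n+|\mathcal S|/n^2.$$

By Chebyshev's inequality, with probability at least $3/4$,

$$|Z-V|\le2\sqrt{2V/n}+2\sqrt{|\mathcal S|}/n\le V/2+6\sqrt{|\mathcal S|}/n.$$

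Take the median of $8\Lambda$ independent copies and apply Hoeffding's inequality. ∎

## B Proof of Theorem 1

**Lemma 3.** Consider a phase that ends by round $T$. Given its past, with probability at least $1-3\Lambda MNe^{-\Lambda}$, every arm retires, and does so with $V(a)\le6\Lambda\eta=\epsilon^2/(28C)$.

*Proof.* Fix one repetition and condition on $F$. Write $\phi_i=\eta\sigma_i(a)/M$. Given the permutations, the audit runs the design $x_{ua}=y_{ua}/(H\sigma_i(a))$ for $u\in\mathcal S_i$. By Lemma 2 and the choice of $n$, each estimate satisfies

$$|\widehat V_i(a)-V_i(a)|\le V_i(a)/2+\phi_i/4\tag{1}$$

except with probability $e^{-\Lambda}$.

If (1) holds and $a$ retires, then $V_i(a)<3\phi_i$ for all $i$. The ranks $\sigma_i(a)$ are independent and uniform, and $\Pr(\sigma_i(a)>z)\le e^{(1-z)/M}$. Hence

$$\Pr\big(V_i(a)<3\phi_i\text{ for all }i\big)\le\exp\Big(\frac gM-\frac{V(a)}{3\eta}\Big).$$

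Since $g\le M$, this is at most $e^{-\Lambda}$ when $V(a)>6\Lambda\eta$.

If (1) holds and $a$ stays active, then $V_i(a)>\phi_i/2$ for some $i$. That event has probability at most $\sum_i2V_i(a)/\eta=2V(a)/\eta$.

Now average over $F$. By Lemma 1, the mean of $V(a)$ over $a\in\mathcal A$ has expectation at most $16D/m\le\eta/8$. So each repetition multiplies $\mathbb E|\mathcal A|$ by at most $1/4+Ne^{-\Lambda}\le1/e$. After $\Lambda$ repetitions, $\mathcal A$ is nonempty with probability at most $Me^{-\Lambda}$. A union bound completes the proof. ∎

Put $\xi_{ua}=(|\widehat P_{ua}-P_{ua}|-\Psi_{ua}/4)_+$. Call a phase *good* if $\mathbb E_u\xi_{u\pi'(u)}\le\epsilon$ for every $\pi'\in\Pi_C$. Phase $0$ is good because $\xi\le1$.

**Lemma 4.** In a good phase, each round has expected regret at most $13\epsilon$. If the conclusion of Lemma 3 also holds, then the next phase is good.

*Proof.* Let $\gamma=\mathbb E_u\Psi_{u\pi(u)}$. Under $\widehat P$, the policy $\pi$ is at least as good as $\pi^\star$. Hence $\gamma\le2\epsilon+\gamma/4$, that is, $\gamma\le8\epsilon/3$.

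The numbers $h_u=|\widehat P_{u\pi(u)}-P^\star_u|$ therefore satisfy $\mathbb E_uh_u\le5\gamma/4+\epsilon\le5\epsilon$. Moreover,

$$|\widehat\Psi_{ua}-\Psi_{ua}|\le h_u+\Psi_{ua}/4+\xi_{ua}.\tag{2}$$

We have $y\le1$ and $y\widehat\Psi\le\epsilon$, and constant policies lie in $\Pi_C$. So (2) gives $\frac34\mathbb E_u[y_{ua}\Psi_{ua}]\le\epsilon+5\epsilon+\epsilon$ for every arm $a$.

In a fit round, the offered arm is independent of the user. The same holds in an audit round after averaging over the permutations, since the arm is then uniform for every user. Each round thus has expected regret at most $\gamma+28\epsilon/3\le13\epsilon$.

Let $z_{ua}$ be the error of the next phase's estimate, and $\xi'$ the corresponding excess. By the AM–GM inequality and (2),

$$|z_{ua}|\le\frac{\epsilon}{28y_{ua}}+\frac{7y_{ua}z_{ua}^2}{\epsilon}\le\frac{\Psi_{ua}}4+\frac{\epsilon+h_u+\xi_{ua}}{28}+\frac{7y_{ua}z_{ua}^2}\epsilon.$$

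A policy $\pi'\in\Pi_C$ uses at most $C$ columns. Hence

$$\mathbb E_u\xi'_{u\pi'(u)}\le\frac{7\epsilon}{28}+\frac7\epsilon\cdot C\cdot\frac{\epsilon^2}{28C}=\frac\epsilon2.\qquad∎$$

**Proof of Theorem 1.** Phase $\ell$ is scheduled to last $\Theta(4^\ell L_0)$ rounds, where $L_0=\widetilde O(C(D+M\sqrt{N/g}))$. There are at most $\Lambda$ phases. By Lemmas 3 and 4, all of them are good except with probability at most $1/T$. Therefore

$$\mathsf{Reg}(T)\le1+O\Big(\sum_\ell2^{-\ell}\min\{T,4^\ell L_0\}\Big)=O(\sqrt{L_0T}).$$

Finally, $M\sqrt{N/g}\le M\sqrt{N/(G-C)}+\sqrt{MN}+M$, and $\sqrt{MN}\le M+N$. ∎

## C Proof of Theorem 2

Phases shorter than $128\Lambda$ contribute $O(\Lambda^2)$ regret. Consider a round in a phase of length $2L$ with $L\ge64\Lambda$. Number the preceding phases of length $L$ as $j=1,\dots,\Lambda$.

Let $x^j_{ua}$ and $w_j(a)$ be the posterior probabilities, at the start of phase $j$, of $\pi^\star(u)=a$ and of $a\in S^\star$. Define $w_{\Lambda+1}$ at the end of phase $\Lambda$. Phase $j$ runs the design $x^j$.

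For the analysis only, fit $F^j$ on the first half of phase $j$. Apply Lemma 2 to the second half, with $\mathcal S=[N]$ and $n=\lfloor L/(32\Lambda)\rfloor$. Let $B_j(a)$ be $2\widehat V+12\sqrt N/n$, clipped to $[0,1]$. Except with probability $e^{-\Lambda}$, the error $V=\mathbb E_u[x^j_{ua}(F^j_{ua}-P_{ua})^2]$ satisfies $V\le B_j(a)\le3V+24\sqrt N/n$. Lemma 1 then gives

$$\mathbb E\sum_aB_j(a)\le\bar B,\qquad\bar B=\widetilde O\big((D+M\sqrt N)/L\big).$$

Let $\widetilde P$ be the sample drawn in our round. Given the completed phases, $P$ and $\widetilde P$ are exchangeable. Hence the expected regret of the round equals $\mathbb E\,\mathbb E_u(P-\widetilde P)_{u\pi^\star(u)}$. Moreover, the following hold on an event $\mathcal E$ of probability at least $1-1/T$.

- For all $j$ and $a$, we have $\mathbb E_u[x^j_{ua}(P_{ua}-\widetilde P_{ua})^2]\le4B_j(a)$. This is because $\widetilde P$ obeys the same confidence bounds as $P$.
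- Every $a\in S^\star$ has $w_1(a)\ge2^{-\Lambda}$. This fails with probability at most $M2^{-\Lambda}$.

Let $I_j(a)$ be the indicator that $w_{j+1}(a)\le2w_j(a)$. On $\mathcal E$, each $a\in S^\star$ has $I_j(a)=1$ for some $j$, since $w_{\Lambda+1}(a)\le1$. For each $j$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}&\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_aI_j(a)\,\mathbb E_u\mathbf 1\{\pi^\star(u)=a\}\,|P_{ua}-\widetilde P_{ua}|\Big]\\&\qquad\le\Big(\mathbb E\sum_{a\in S^\star}\frac{4I_j(a)B_j(a)}{w_j(a)}\Big)^{1/2}\Big(\mathbb E\sum_a\mathbb E_u\frac{\mathbf 1\{\pi^\star(u)=a\}\,w_j(a)}{x^j_{ua}}\Big)^{1/2}.\end{aligned}$$

In the first factor, conditioning on the end of phase $j$ replaces $\mathbf 1\{a\in S^\star\}$ by $w_{j+1}(a)$. So that expectation is at most $8\bar B$. In the second, conditioning on the start of phase $j$ bounds the expectation by $\mathbb E\sum_aw_j(a)\le C$.

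The round therefore has regret at most $\Lambda\sqrt{8C\bar B}+1/T$. Summing over the at most $2\Lambda L$ rounds for each dyadic $L\le T$ proves the theorem. ∎

## D Proofs of Theorems 3 and 5

Write $P_{ua}=(1+\theta_{ua})/2$ and recode Bernoulli rewards as $\pm1$, so that their mean is $\theta_{ua}$. Let

$$W_a=\sum_{t\le T}\max_ux_t(u,a).$$

Width $G$ implies $\sum_aW_a\le GT$. If $G>M/400$, then $MN/G\le400N$, and both theorems follow from Fact 1. So assume $G\le M/400$.

### D.1 Hiding a column

Fix $\mathcal U\subseteq[N]$, a set $\mathcal A$ of at least $M/2$ arms, and all entries of $\theta$ outside $\mathcal U\times\mathcal A$. Let $\mu_0,\mu_1$ be laws on $[-\Delta,\Delta]$ with total variation distance at most $q$ and equal moments of all orders below $k$, where $k\ge2$.

Under $\mathbb P_0$, the entries in $\mathcal U\times\mathcal A$ are independent with law $\mu_0$. Under $\mathbb P_a$, those in column $a$ have law $\mu_1$ instead.

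**Lemma 5.** Put $s=\Lambda\Delta^2GT/(MN)$. There is $c>0$, depending only on $k$, such that if $\Lambda\Delta\le c$, $s\le c$ and $q^2s^kN/G\le c$, then every algorithm of width $G$ satisfies
$$\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\mathbb P_a(W_a>T/2)\le0.03.$$

*Proof.* Let $\bar W=200GT/M\le T/2$ and $\bar n=2\bar W/N+\Lambda$. For small $c$,

$$\Lambda\Delta^2\bar n=400s+\Lambda^2\Delta^2\le1/16.\tag{3}$$

Fix $a$ and write $w_t=\max_ux_t(u,a)$. Let $n_t(u)$ count the pulls of $a$ by $u$ through round $t$, and let $Y_t(u)$ be the sum of their rewards. Call round $t$ *regular* if all earlier rounds are regular, $\sum_{t'\le t}w_{t'}\le\bar W$, and every $u\in\mathcal U$ satisfies

$$n_{t-1}(u)\le\bar n,\qquad|Y_{t-1}(u)|\le2\sqrt{\Lambda n_{t-1}(u)}.$$

Regularity is known before the round, so the number $\tau$ of regular rounds is a stopping time. If $\tau=T$, then $W_a\le T/2$.

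*Step 1: the null law.* The process $\exp(n_t(u)-2\sum_{t'\le t}w_{t'}/N)$ is a supermartingale. Hence $\mathbb P_0(n_\tau(u)>\bar n)\le e^{-\Lambda}$.

For each $n\le\bar n$, Hoeffding's inequality bounds the absolute sum of the first $n$ rewards of $(u,a)$ by $n\Delta+\sqrt{2\Lambda n}$, except with probability $2e^{-\Lambda}$. By (3), this bound is at most $2\sqrt{\Lambda n}$.

Also, at most $GT/\bar W\le0.01|\mathcal A|$ arms have $W_a>\bar W$. So the average of $\mathbb P_0(\tau<T)$ over $a$ is at most $0.01+3NTe^{-\Lambda}\le0.02$.

*Step 2: one pull.* Under both laws the entries remain independent given the history. So the conditional laws of the next observation differ only when some $u\in\mathcal U$ pulls $a$.

Suppose this happens in a regular round, after $n$ earlier pulls with sum $Y$. Their likelihood is proportional to the polynomial $L(z)=(1+z)^{(n+Y)/2}(1-z)^{(n-Y)/2}$. Under $\mu_i$, the next reward has conditional mean

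$$m_i=\frac{\int zL\,d\mu_i}{\int L\,d\mu_i}.$$

If $n<k-1$, then $m_0=m_1$ by moment matching. Otherwise put $r=1/(2\sqrt{\Lambda n})$, so that $\Delta\le r/2$ by (3). For complex $|z|\le r$ we have $|\log L(z)|\le r|Y|+nr^2\le2$. Hence both denominators are at least $e^{-2}$. By Cauchy's estimate, the coefficient of $z^j$ in $L$ has modulus at most $e^2r^{-j}$.

The $j$-th moments of $\mu_0$ and $\mu_1$ agree for $j<k$, and always differ by at most $2q\Delta^j$. Summing the geometric series gives

$$\Big|\int L\,d(\mu_1-\mu_0)\Big|\le4e^2q\Big(\frac\Delta r\Big)^k,\qquad\Big|\int zL\,d(\mu_1-\mu_0)\Big|\le4e^2q\Delta\Big(\frac\Delta r\Big)^{k-1}.$$

Therefore $|m_1-m_0|\le6e^4q\Delta(\Delta/r)^{k-1}$. The KL divergence contributed by this pull is at most

$$2(m_1-m_0)^2=O_k\Big(q^2\Lambda^{k-1}\Delta^{2k}\binom n{k-1}\Big).\tag{4}$$

*Step 3: counting repeated pulls.* Let $Q_j=\sum_{u\in\mathcal U}\binom{n_\tau(u)}j$. The binomial coefficients in (4) add up to $Q_k$ over the regular rounds. For $j\ge2$,

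$$\mathbb E_0Q_j=\mathbb E_0\sum_{t\le\tau}\sum_{u\in\mathcal U}\frac{x_t(u,a)}N\binom{n_{t-1}(u)}{j-1}\le\frac{\bar W}N\,\mathbb E_0Q_{j-1}.$$

The average of $\mathbb E_0Q_1$ over $a$ is at most $2T/M$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ for the history stopped at $\tau$ is

$$O_k\big(q^2s^{k-1}\Delta^2T/M\big)=O_k(q^2s^kN/G).$$

For small $c$, Pinsker's and Jensen's inequalities bound the average total variation distance by $0.01$. The event $\{\tau<T\}$ is determined by the stopped history, so Step 1 completes the proof. ∎

We now convert this into regret. Consider a prior with a random planted arm $a$ for which $\Pr(W_a>T/2)\le0.03$. Suppose that $N_+$ users prefer $a$ to every other arm by at least $\gamma$, where $N_+$ is binomial with mean $\bar N\ge1/2$. Then $\mathbb EN_+^2\le3\bar N^2$. By the Cauchy–Schwarz inequality, the regret of these users is at least

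$$\gamma\,\mathbb E\Big[\frac{N_+}N(T-W_a)\Big]\ge\frac{\gamma T}{2N}\Big(\bar N-\sqrt{0.03\cdot3\bar N^2}\Big)\ge\frac{\gamma T\bar N}{3N}.\tag{5}$$

### D.2 Proof of Theorem 3

For $C\ge3$, let $J=\lfloor(C-1)/2\rfloor$. Give each user, independently, label $0$ with probability $1/2$ and otherwise a uniform label in $[J]\times\{+,-\}$. For $C=2$, take $J=1$ and use only the two signed labels.

Draw arms $a_1,\dots,a_J$ independently and uniformly. A user with label $(j,\pm)$ has $\theta_{ua_j}=\pm\Delta$, and all other entries are zero. There are at most $C$ distinct rows.

Fix $j$. Condition on the other planted arms and on which users carry each label $(j',\pm)$ with $j'\ne j$. Let $\mathcal U$ be the remaining users. We are in the setting of Lemma 5 with $\mathcal A=[M]$ and $k=2$. Here $\mu_0$ is the point mass at $0$, and $\mu_1$ puts mass $q/2$ on each of $\pm\Delta$ and the rest on $0$. We have $q=1/(J+1)$ for $C\ge3$ and $q=1$ for $C=2$, so $q\le2/C$.

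For a small constant $c'$, the hypotheses of the lemma hold with

$$\Delta^2=c'\min\bigg\{\frac1{\Lambda^2},\ \frac{MN}{\Lambda GT}\min\Big\{1,\,C\sqrt{G/N}\Big\}\bigg\}.$$

Apply (5) to the users with label $(j,+)$, for whom $\gamma=\Delta/2$ and $\bar N\ge N/(4J)\ge1/2$. Summing over $j$ gives regret at least $\Delta T/24$. This accounts for the second term of $K_G$, and Fact 1 accounts for the first. ∎

### D.3 Proof of Theorem 5

Let $z_i=(i-1)/k$ for $i\in[k]$. Lagrange interpolation gives numbers $\beta_i$ such that $p(22)=\sum_i\beta_ip(z_i)$ for every polynomial $p$ of degree below $k$. Set $\alpha=1/(2k\max_i|\beta_i|)$ and $\lambda=\Delta/22$. If $G>N$ or $\alpha N<1/2$, the theorem follows from Fact 1, so assume neither holds.

Let $\mu_0$ be uniform on the points $\lambda z_i$. Let $\mu_1$ put mass $\alpha$ on $22\lambda$ and mass $1/k-\alpha\beta_i$ on $\lambda z_i$. These are probability laws with equal moments of all orders below $k$.

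Set $\theta_{u1}=\lambda$ for every user, and draw a planted arm $a$ uniformly from $\mathcal A=\{2,\dots,M\}$. Draw the entries of column $a$ from $\mu_1$ and all remaining entries from $\mu_0$, independently.

The users with $\theta_{ua}=22\lambda$ form one cluster, with best arm $a$ and gap at least $21\lambda/2\ge\Delta/3$. The other users form a cluster with best arm $1$. Take $\nu=\lambda/2$. Rows of $P$ within a cluster differ by at most $\nu$, and the two clusters differ by more than $20\nu$ at arm $a$. So RCS holds.

For a small $c'$ depending on $k$, Lemma 5 applies with $\mathcal U=[N]$, $q=1$ and

$$\Delta^2=c'\min\Big\{\frac1{\Lambda^2},\ \frac M{\Lambda T}\Big(\frac NG\Big)^{1-1/k}\Big\}.$$

By (5), the regret is at least $\alpha\Delta T/9$. Together with Fact 1, this proves the theorem. ∎

## E Proof of Theorem 4

The shortlist has at most $6C\Lambda+g\le G$ arms. Draw in advance all sets $\Omega_{a\delta}$ and an independent reward sequence for each possible probe. These determine all probe outcomes and promotions, independently of the order in which users arrive. Each exceptional event below has probability at most $e^{-\Lambda}$, and their union has probability at most $1/T$. We work outside this union.

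*Probes.* By Hoeffding's inequality, all confidence intervals are valid. A probe $(u,a,\delta)$ makes at most $5\Lambda/\delta^2$ pulls and returns a value $l$ with

$$l\le P_{ua}\le\max\{b_u,\,l+\delta\}.\tag{6}$$

If it continues after $n$ pulls, then $b_u-P_{ua}\le2\sqrt{\Lambda/n}$. So the sum of $(b_u-P_{ua})_+$ over its pulls is at most $9\Lambda/\delta$. Also, $b_u\le P_{u\pi(u)}$ at all times. The potential $\Phi=\mathbb E_u(P_u^\star-b_u)$ is therefore nonnegative and nonincreasing.

*Scores.* When arm $a$ is scored, put $d_u=P_{ua}-b_u$. This vector is determined by earlier arms and phases, so it is independent of the sets $\Omega_{a\delta}$. For $j\in\{2,3\}$ let

$$X_j=\sum_\delta\frac\delta{Nq_\delta}\big|\{u\in\Omega_{a\delta}:d_u\ge j\delta\}\big|.$$

By (6), and because $b$ only increases, the score lies between $X_3$ and $X_2$. For $d\le1$, the sum of the scales $\delta\le d$ lies between $(d-\epsilon)_+$ and $2d\,\mathbf 1\{d\ge\epsilon\}$. Hence, given $(d_u)$,

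$$\mathbb EX_2\le2\,\mathbb E_u(d_u-\epsilon)_+,\qquad\mathbb EX_3\ge\tfrac13\,\mathbb E_u(d_u-3\epsilon)_+.$$

Each pair $(u,\delta)$ contributes to $X_j$ an independent term that is either deterministic or at most $\epsilon/(8\Lambda C)$. By the Chernoff bounds, outside exceptional events, $\mathbb EX_2\le\epsilon/(2C)$ implies $X_2<\epsilon/C$, and $\mathbb EX_3\ge2\epsilon/C$ implies $X_3\ge\epsilon/C$. This has two consequences.

- A promoted arm has $\mathbb E_u(d_u-\epsilon)_+\ge\epsilon/(4C)$. Afterwards $b_u\ge P_{ua}-\epsilon$ for all $u$, by (6). So the promotion lowers $\Phi$ by at least $\epsilon/(4C)$.
- An arm with score below $\epsilon/C$ has $\mathbb E_u(d_u-3\epsilon)_+\le6\epsilon/C$.

*Induction over phases.* Suppose $\Phi\le18\epsilon$ at the start of a phase, as is true in the first. Then the phase has at most $72C$ promotions. There are at most $\frac12\log_2T$ phases, so $|S|\le1+36C\log_2T<6C\Lambda$, and the cap never blocks a promotion. At the end of the phase,

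$$\Phi\le3\epsilon+\sum_{a\in S^\star}\mathbb E_u(P_{ua}-b_u-3\epsilon)_+\le9\epsilon.$$

This continues the induction. After the last phase, $\Phi\le18\sqrt{K/T}$.

*Duration.* By a Chernoff bound, each user has at most $2gq_\delta+\Lambda$ screening probes per block at scale $\delta$. It thus needs $\widetilde O((gC/N+1)/\epsilon^2)$ visits per block. By the coupon collector bound, all users make $v$ visits within $vN\Lambda$ rounds in expectation. Summing over the blocks and the at most $72C$ promotions, the expected length of the phase is

$$\widetilde O\big((CM+MN/g+CN)/\epsilon^2\big)=\widetilde O(K/\epsilon^2).$$

*Regret.* Split the gap of each pull as $(P^\star_u-b_u)+(b_u-P_{ua})$. The first part has conditional mean $\Phi\le18\epsilon$, so it contributes $\widetilde O(K/\epsilon)$ per phase. The second part is nonpositive for default pulls. For probes, its expected total in the phase is at most

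$$\sum_\delta MNq_\delta\cdot\frac{9\Lambda}\delta+72CN\cdot\frac{9\Lambda}\epsilon=\widetilde O(K/\epsilon).$$

Summing over the phases, which all have $\epsilon\ge\sqrt{K/T}$, gives $\widetilde O(\sqrt{KT})$. The remaining rounds add at most $18\sqrt{KT}$, and the exceptional events add at most $1$. ∎
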